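# Limits of the communication–computation tradeoff in distributed dual averaging under independent and correlated link failures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the bounds of Gautam et al. for distributed dual averaging with $\eta$ averaging rounds per iteration can be improved. Links fail symmetrically, with link-dependent probabilities, and the link states are i.i.d. over rounds. On every network and for every non-increasing step-size sequence, we prove that the worst-case expected error of the worst node after $\kappa$ iterations is at least of order $RL\min\{1,\sqrt{(1+\tau/\eta)/\kappa}\}$. Here $R$ and $L$ are the radius and the Lipschitz constant, and $\tau$ is the hitting time of large sets for the mean weight matrix.

When all self-weights are at least $1/2$, this order is attained in every norm if the links fail pairwise independently, and in the Euclidean norm under any correlation between links. With both a general norm and general correlation, it is attained within a factor $O(\sqrt{\log\log N})$ on $N$ nodes. If the proximal function is bounded by $R^2$, an argument that needs no consensus removes this factor for the error averaged over nodes. An example shows that independence over rounds cannot be dropped.

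## 1. Introduction

Dual averaging [2] and its distributed form [3] let networked agents minimize a sum of convex costs through exchanges between neighbours. Since both exchanges and subgradient evaluations take time, their balance is a design variable [4]. Motivated by predictive coordinated control over wireless links, Gautam et al. [1] perform $\eta$ averaging rounds per iteration. For independently failing links and an arbitrary norm, they bound the expected error of every node by

$$
\frac{2RL}{\sqrt\kappa}\sqrt{1+\frac{6\sqrt N\,\mu^{\eta/2}}{1-\mu^{\eta/2}}},\qquad \mu=\lambda_2(\mathbb E[W^2]), \tag{1}
$$

where $W$ is the random weight matrix of one round. They then choose $\eta$ by minimizing (1) under time and energy budgets.

For one round per iteration, the stochastic analysis in [3] already has a logarithm of $\kappa N$ in place of a power of $N$. The lower bound in [3] concerns ideal links and a fixed accuracy, and involves only the spectral gap. For the related distributed subgradient method, network-dependent examples appear in [5] and numerical worst cases in [6]. The lower bounds in [7,8] cover broad classes of algorithms, but on specially constructed networks. These works do not identify the rate of the algorithm of [1] on a given lossy network.

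In this paper, we show that the relevant parameter is a hitting time $\tau$ of the mean matrix $\mathbb EW$. We prove a lower bound for all weights, all non-increasing step sizes and all joint distributions of the link states within a round. For self-weights of at least $1/2$, the fraction under the root in (1) can be replaced by a multiple of $\tau/\eta$, and the resulting bound is optimal up to a constant on each network. We then remove independence between links altogether. This costs at most a constant in the Euclidean norm, and at most a factor $O(\log\log N)$ in iterations in other norms. The lower bound concerns the algorithm of [1]; other algorithms can be faster [7].

The difficulty in a general norm is that the random matrix product, and not only its mean, must mix in $\ell_1$. For pairwise averaging [9], this question has been treated on particular graph families [10,11,13] and through general spectral and entropy bounds [11,12]. In that model the product can be slower than its mean by a factor of order $\log N$ [14]. We show that link failures cannot produce such a gap, however they are correlated within a round. Tracking entropy and expanding the variance around the mean follow the approach of [9–11]. Geometric time horizons are used for mixing in [15], where the idea is credited to Schramm. The main new step is Lemma 2.

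Section 2 sets up the problem and Section 3 analyzes the random products. Section 4 gives the convergence bounds and their consequences for the choice of $\eta$. Section 5 contains examples and Section 6 concludes.

*Notations:* $e_x$ is the $x$th basis vector and $u=\mathbf 1/N$. Inequalities between vectors, and square roots of vectors, are entrywise. For probability vectors, $H(\nu|\nu')=\sum_x\nu_x\log(\nu_x/\nu'_x)$ and $H(\nu)=H(\nu|u)$. Logarithms are natural and $0/0=0$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem setup

### 2.1. Link failure model

We consider a connected undirected graph with $N\ge2$ nodes. Its links have weights $w_{xy}=w_{yx}>0$ with $\sum_yw_{xy}\le1$. Link $\{x,y\}$ has a state $\phi_{xy}\in\{0,1\}$, which equals one with probability $p_{xy}>0$. As in [1], the weight of a failed link is added to the self-weights of its ends, so that one round applies

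$$
W=I-\sum_{\{x,y\}}\phi_{xy}w_{xy}(e_x-e_y)(e_x-e_y)^\top .
$$

This matrix is symmetric and doubly stochastic. We use the following assumptions.

**A1** The vectors of link states are i.i.d. over rounds.

**A2** Within a round, the link states are pairwise independent.

**A3** $\sum_yw_{xy}\le1/2$ for every $x$.

Assumption A1 is in force except in the last example, while A2 and A3 apply only where stated. The model of [1] satisfies A1 and A2.

Let $P=\mathbb EW$, whose off-diagonal entries are $c_{xy}=p_{xy}w_{xy}$. For the Markov chain with transition matrix $P$, let $\sigma_A$ be the hitting time of a set $A$. Define

$$
\tau=\tau(P)=\max_{x,\ |A|\ge N/4}\mathbb E_x\sigma_A,\qquad
\theta=\min\Big\{t:\max_x\|P^te_x-u\|_1\le\tfrac1{10}\Big\}.
$$

The distance defining $\theta$ is non-increasing and submultiplicative in $t$. Hence it is at most $10^{-i}$ for $t\ge i\theta$, $i\ge1$. Applying $P^\theta$ to an eigenvector also gives $|\lambda_2(P)|^\theta\le1/10$.

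We need the following theorem of Peres and Sousi [15, Theorem 1.1]; see also [16]. For $0<a<1/2$ and a finite irreducible reversible chain $K$ with stationary law $\pi$, the total-variation mixing time of $(I+K)/2$ is comparable to $\max_{x,\pi(A)\ge a}\mathbb E_x\sigma_A$, computed for $K$. The constants depend only on $a$. Taking $K=2P-I$, we get

$$
\theta\asymp\tau\quad\text{under A3.} \tag{2}
$$

**Remark 1.** Halving all link weights enforces A3 and exactly doubles $\tau$. If all links fail with probability $\rho$, then $P=\rho I+(1-\rho)\overline W$, where $\overline W$ is the ideal weight matrix. In that case $\tau=\tau(\overline W)/(1-\rho)$. □

### 2.2. Algorithm and worst-case error

An *instance* consists of the following:

- a closed convex set $\mathcal V$ in a finite-dimensional normed space;
- a continuous, 1-strongly convex function $\psi$ on $\mathcal V$ with minimum zero;
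- functions $h_1,\dots,h_N$ that are convex and $L$-Lipschitz on the whole space, such that $h=\frac1N\sum_rh_r$ has a minimizer $v^*$ over $\mathcal V$ with $\psi(v^*)\le R^2$.

Let $\Pi(z,\alpha)=\arg\min_{v\in\mathcal V}\{z^\top v+\psi(v)/\alpha\}$. Starting from $z_r^{(0)}=0$ and $v_r^{(0)}=\arg\min\psi$, the algorithm is

$$
z_r^{(k+1)}=\sum_x\Phi^{(k)}_{rx}\big(z_x^{(k)}+g_x^{(k)}\big),\qquad
v_r^{(k+1)}=\Pi\big(z_r^{(k+1)},\alpha^{(k)}\big). \tag{3}
$$

Here $g_x^{(k)}\in\partial h_x(v_x^{(k)})$ is selected as a function of the past, and $\Phi^{(k)}$ is the product of the next $\eta$ weight matrices. Node $r$ outputs $\hat v_r=\frac1\kappa\sum_{k=1}^\kappa v_r^{(k)}$.

The best possible replacement for (1) is

$$
\mathrm{Err}=\inf_{\alpha}\ \sup_{\text{instances}}\ \max_r\ \mathbb E\big[h(\hat v_r)-h(v^*)\big].
$$

The infimum is over deterministic, positive, non-increasing step sizes, which may depend on the network, the failure distribution, $\kappa,\eta,R$ and $L$. We write $\mathrm{Err}_2$ when the norm is restricted to be Euclidean.

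## 3. Averaging under correlated link failures

In this section we assume A3, so that $0\preceq W\preceq I$. With $W_1,W_2,\dots$ denoting the matrices of successive rounds, we wish to bound

$$
d(t)=\max_r\mathbb E\|W_t\cdots W_1e_r-u\|_1 .
$$

### 3.1. Contraction of entropy

Let $\mathcal D(f)=f^\top(I-P)f=\sum_{\{x,y\}}c_{xy}(f_x-f_y)^2$. We begin with two standard dissipation estimates.

**Lemma 1.** *For every vector $f$ and every probability vector $\nu$,*

$$
\|f\|_2^2-\mathbb E\|Wf\|_2^2\ge\mathcal D(f),\qquad H(\nu)-\mathbb EH(W\nu)\ge\mathcal D(\sqrt\nu).
$$

**Proof.** The first inequality follows from $W^2\preceq W$. For the second, let $f=\sqrt\nu$ and $\varphi(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Double stochasticity gives

$$
H(\nu)-H(W\nu)=\sum_y\sum_xW_{yx}\,\varphi\big(\nu_x,(W\nu)_y\big).
$$

The inner sum is at least the variance of $f$ under row $y$ of $W$. This variance is at least $W_{yy}\sum_xW_{yx}(f_x-f_y)^2$. Since $W_{yy}\ge1/2$ and each link is counted twice, taking expectations gives the claim. □

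Next, let

$$
\beta=\frac1{8\theta},\qquad G=\beta\sum_{t\ge0}(1-\beta)^tP^t .
$$

The following lemma shows that, after smoothing by $G$, the fluctuation caused by one round is controlled by the dissipation in that round. Only the marginal probabilities $p_{xy}$ enter the proof.

**Lemma 2.** *For every probability vector $\nu$,*

$$
\beta H(\nu)+(1-\beta)\,\mathbb EH(GW\nu)-H(G\nu)\le238\,\mathcal D(\sqrt\nu)+22\beta. \tag{4}
$$

**Proof.** Write $f=\sqrt\nu$ and $\mathcal D=\mathcal D(f)$. Since $G\nu=\beta\nu+(1-\beta)\mathbb E[GW\nu]$, the left side of (4) equals

$$
\beta H(\nu|G\nu)+(1-\beta)\,\mathbb EH(GW\nu|G\nu). \tag{5}
$$

*Step 1: how long mass stays at a node.* Call a link *steep from $x$ to $y$*, written $x\to y$, if $\nu_y<\nu_x/4$. Let $Q$ be $P$ with both off-diagonal entries of every steep link set to zero. Then $Q$ is symmetric, nonnegative, substochastic and diagonally dominant, so $0\preceq Q\preceq I$. On a steep link $f_x^2+f_y^2\le5(f_x-f_y)^2$. Consequently $f^\top(I-Q)f\le5\mathcal D$.

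Let $s_x$ be the smaller of $4\theta$ and the first $t\ge1$ at which $(Q^t\nu)_x<\nu_x/4$. If $s_x<4\theta$, then $(Q^{s_x}f)_x\le\sqrt{(Q^{s_x}\nu)_x}<f_x/2$. Telescoping and the Cauchy–Schwarz inequality then give

$$
\frac{\nu_x}{4}\le(f-Q^{s_x}f)_x^2\le s_x\sum_{t\ge0}\big(Q^t(I-Q)f\big)_x^2 .
$$

For $\lambda\in[0,1]$ we have $\sum_t\lambda^{2t}(1-\lambda)^2\le1-\lambda$. Hence $\sum_t\|Q^t(I-Q)f\|_2^2\le5\mathcal D$. Adding the nodes with $s_x=4\theta$, we obtain

$$
\Lambda:=\sum_x\frac{\nu_x}{s_x}\le20\mathcal D+2\beta. \tag{6}
$$

*Step 2: two lower bounds on $G\nu$.* We have $(1-\beta)^t\ge1/2$ for $t\le4\theta$, and $(Q^t\nu)_x\ge\nu_x/4$ for $t<s_x$. Thus $(G\nu)_x\ge\beta s_x\nu_x/8$. Using $\log a\le3a/8$, we get

$$
\beta H(\nu|G\nu)\le\beta\sum_x\nu_x\log\frac8{\beta s_x}\le3\Lambda. \tag{7}
$$

The identity $P^t-Q^t=\sum_{l<t}P^{t-1-l}(P-Q)Q^l$, which records the first passage over a steep link, also gives

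$$
G\nu\ \ge\ G\sum_{l\ge0}(1-\beta)^{l+1}(P-Q)Q^l\nu\ \ge\ G\gamma,
\qquad \gamma_y=\frac18\sum_{x:\,x\to y}c_{xy}s_x\nu_x. \tag{8}
$$

*Step 3: the fluctuation.* Write $W\nu-\nu=\xi'+\xi''$, where

$$
\xi''_y=\sum_{x:\,x\to y}\phi_{xy}w_{xy}(\nu_x-\nu_y),\qquad
\xi'_y=\sum_{x:\,\nu_x\le4\nu_y}\phi_{xy}w_{xy}(\nu_x-\nu_y).
$$

For a nonnegative vector $a$ and a vector $\xi$ vanishing wherever $a$ does, Cauchy–Schwarz and the unit column sums of $G$ give $\sum_z(G\xi)_z^2/(Ga)_z\le\sum_y\xi_y^2/a_y$. Relative entropy is at most the $\chi^2$-divergence. So, by (8),

$$
H(GW\nu|G\nu)\le\sum_z\frac{(G\xi'+G\xi'')_z^2}{(G\nu)_z}
\le2\sum_y\frac{(\xi'_y)^2}{\nu_y}+2\sum_y\frac{(\xi''_y)^2}{\gamma_y}.
$$

Each term of $\xi'_y$ satisfies $(\nu_x-\nu_y)^2\le9\nu_y(f_x-f_y)^2$. Two further applications of Cauchy–Schwarz, the first using A3, yield

$$
\frac{(\xi'_y)^2}{\nu_y}\le\frac92\sum_x\phi_{xy}w_{xy}(f_x-f_y)^2,\qquad
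\frac{(\xi''_y)^2}{\gamma_y}\le8\sum_{x:\,x\to y}\frac{\phi_{xy}}{p_{xy}}\,\frac{w_{xy}\nu_x}{s_x}.
$$

After summation over $y$, the expectations of these two expressions are at most $9\mathcal D$ and $4\Lambda$, where the second bound uses A3 again. Together with (7), this bounds (5) by $18\mathcal D+11\Lambda$. The result follows from (6). □

**Lemma 3.** *For every probability vector $\nu$ and every integer $j\ge1$,*

$$
\mathbb EH(W_{16j\theta}\cdots W_1\nu)\le2\exp(-j/546)\log N+88 .
$$

**Proof.** We first use the usual minorization for reversible chains:

$$
(P^{2\theta})_{xy}\ge\frac1N\Big(\sum_z\min\{(P^\theta)_{xz},(P^\theta)_{yz}\}\Big)^2\ge\frac{0.81}N .
$$

This bound persists for higher powers, and $(1-\beta)^{2\theta}\ge3/4$. Hence all entries of $G$ are at least $1/(2N)$. So $G\nu=\frac12u+\frac12G'\nu$ with $G'$ doubly stochastic, and convexity gives $H(G\nu)\le H(\nu)/2$.

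Let $a_t=\mathbb EH(W_t\cdots W_1\nu)$ and $b_t=\mathbb EH(GW_t\cdots W_1\nu)$. Lemmas 1 and 2 imply

$$
\beta a_t+(1-\beta)b_{t+1}-b_t\le238(a_t-a_{t+1})+22\beta .
$$

Multiply by $(1-\beta)^t$ and sum over $t\ge0$. With $\bar a=\sum_t\beta(1-\beta)^ta_t$ and $\beta\le1/8$, we get

$$
\bar a-b_0\le\frac{238}{1-\beta}(a_0-\bar a)+22\le272(a_0-\bar a)+22 .
$$

Since $b_0\le a_0/2$, this gives $\bar a-44\le(1-\frac1{546})(a_0-44)$.

Now $\bar a$ is the expected entropy after an independent geometric number of rounds with mean less than $8\theta$. Let $S$ be the sum of $j$ independent such numbers. Iterating the last inequality conditionally gives $\mathbb Ea_S\le\exp(-j/546)\log N+44$. Finally, $a_t$ is nonnegative and non-increasing, and $\Pr(S\le16j\theta)\ge1/2$. Hence $a_{16j\theta}\le2\,\mathbb Ea_S$. □

### 3.2. Mixing of the random products

**Proposition 4.** *Under A1 and A3, there is $t_0\le C\tau\log\log(8N)$ with $d(t_0)\le1/2$. If A2 also holds, there is such a $t_0\le C\tau$.*

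**Proof.** By (2), it suffices to prove the claims with $\theta$ in place of $\tau$. Since $\nu_x\log(N\nu_x)\ge-1/N$, every probability vector satisfies

$$
\sum_{x:\ N\nu_x>\exp\lambda}\nu_x\le\frac{H(\nu)+1}{\lambda},\qquad\lambda>0. \tag{9}
$$

*Arbitrary correlation.* Take $j=\lceil546\log\log(8N)\rceil$, and let $\nu$ be the vector obtained from $e_r$ after $16j\theta$ rounds. Lemma 3 gives $\mathbb EH(\nu)\le90$. Let $f$ be $\nu$ with its entries above $\exp(910)/N$ set to zero. Then $\mathbb E\|\nu-f\|_1\le1/10$ by (9), and $N\|f\|_2^2\le\exp(910)$.

Let $\Phi$ be the product of the next $400\theta$ matrices. Applying Lemma 1 to $f-\|f\|_1u$, which is orthogonal to $\mathbf 1$, gives

$$
\mathbb E\|\Phi\nu-u\|_1\le2\,\mathbb E\|\nu-f\|_1+\exp(455)\,\lambda_2(P)^{200\theta}
\le\tfrac15+\exp(455)\,10^{-200}<\tfrac12 .
$$

*Pairwise independence.* By the first part, we may assume $\log N\ge11000$. Let $j=3000$ and $b=N^{-2/3}$. Let $\Phi_1,\Phi_2,\Phi_3$ be the products over consecutive blocks of $16j\theta$, $\theta$ and $16j\theta$ rounds. Obtain $f$ from $\nu=\Phi_1e_r$, and $K$ from $\Phi_3$, by setting all entries above $b$ to zero.

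By Lemma 3 and (9), the expected mass removed from $\nu$, or from any fixed column of $\Phi_3$, is at most

$$
6\exp(-j/546)+267/\log N\le1/20 .
$$

Also, $f$ and every column of $K$ have squared Euclidean norm at most $b$.

Condition on $f$ and $K$. Write $\Phi_2=W_\theta\cdots W_1$ and $f^{(t)}=W_t\cdots W_1f$. Then

$$
K(\Phi_2-P^\theta)f=\sum_{t=1}^\theta KP^{\theta-t}(W_t-P)f^{(t-1)}
$$

is a sum of martingale differences. By A2, the contributions of different links to each difference are uncorrelated. The vectors $KP^se_x$ are convex combinations of the nonnegative columns of $K$, so $\|KP^s(e_x-e_y)\|_2^2\le2b$. Since $\operatorname{Var}(\phi_{xy})w_{xy}^2\le c_{xy}/2$, Lemma 1 gives

$$
\mathbb E\|K(\Phi_2-P^\theta)f\|_2^2\le b\sum_{t=1}^\theta\mathbb E\,\mathcal D(f^{(t-1)})\le b\|f\|_2^2\le b^2 .
$$

Now remove the conditioning and decompose

$$
K\Phi_2f-u=K(\Phi_2-P^\theta)f-(\Phi_3-K)P^\theta f-\Phi_3P^\theta(\nu-f)+\Phi_3(P^\theta\nu-u).
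$$

The expected $\ell_1$ norms of the four terms are at most $\sqrt N\,b=N^{-1/6}$, $1/20$, $1/20$ and $1/10$. The second bound uses the independence of $f$ and $\Phi_3$. The probability vector $\Phi_3\Phi_2\nu$ dominates $K\Phi_2f$ entrywise. Therefore

$$
\mathbb E\|\Phi_3\Phi_2\nu-u\|_1=2\,\mathbb E\|(u-\Phi_3\Phi_2\nu)^+\|_1\le2\,\mathbb E\|K\Phi_2f-u\|_1\le\tfrac12 .\qquad\square
$$

**Remark 2.** The first claim fails for general i.i.d. symmetric stochastic matrices with diagonal at least $1/2$. If one uniformly chosen pair of nodes averages in each round, the mean matrix mixes in $O(N)$ rounds, but the product needs order $N\log N$ [14]. In Lemma 2 it matters that A3 bounds the total weight of all links at a node, including those that fail. The constants above are large and have not been optimized. □

## 4. Convergence limits of multi-step dual averaging

For $s\ge0$, define

$$
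\Psi(s)=RL\min\Big\{1,\sqrt{\frac{1+s/\eta}{\kappa}}\Big\}.
$$

### 4.1. A lower bound on every network

**Proposition 5.** *Under A1, $\mathrm{Err}\ge\mathrm{Err}_2\ge c\,\Psi(\tau)$ for all $\kappa,\eta\ge1$. One-dimensional instances with $\mathcal V=[0,R]$ and $\psi(v)=v^2/2$ suffice.*

**Proof.** Put $y=-z$, so that $v_r^{(k)}$ is $\alpha^{(k-1)}y_r^{(k)}$ clipped to $[0,R]$. Let $k_0=\lceil\kappa/2\rceil$ and $a=\alpha^{(k_0-1)}$. The step used for $v^{(k)}$ is at least $a$ when $k\le k_0$, and at most $a$ when $k\ge k_0$. Fix $0<\epsilon<\min\{R,\alpha^{(\kappa-1)}L\}$. We use three instances.

*First instance.* Let $h_x(v)=-\lambda v$ for all $x$, where $\lambda=\min\{L,R/(2a\kappa)\}$. Then $y_x^{(k)}=k\lambda$, so $v_x^{(k)}\le R/2$ for $k_0\le k\le\kappa$. Hence $\hat v_x\le3R/4$, and the error is at least

$$
\tfrac14\min\{RL,\ R^2/(2a\kappa)\}. \tag{10}
$$

*Second instance.* Let $h_x(v)=L|v-\epsilon|$ for all $x$. Then $y_x^{(k)}$ alternates between $0$ and $L$. Counting the odd $k\le k_0$ shows that the error is at least $\frac L4\min\{R,aL\}-L\epsilon$.

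*Third instance.* Let $r$ and $A$ attain the maximum defining $\tau$. The Markov property gives $\tau\le t+\tau\Pr_r(\sigma_A>t)$. Thus $\Pr_r(\sigma_A>t)\ge1/2$ for integers $t\le\tau/2$. Set

$$
h_x(v)=L|v-\epsilon|\quad(x\in A),\qquad h_x(v)=-Lv/8\quad(x\notin A).
$$

Since $|A|\ge N/4$, we have $v^*=\epsilon$ and $h(v)-h(v^*)\ge L(v-\epsilon)/8$.

Let $q^{(k)}=y^{(k)}+L\mathbf 1$, and let $D$ be the diagonal indicator matrix of the complement of $A$. Suppose that $q^{(k)}\ge0$, and take $x\in A$. If $y_x^{(k)}\le0$, then $g_x^{(k)}=-L$. Otherwise $q_x^{(k)}>L$. In both cases $q_x^{(k)}-g_x^{(k)}\ge0$. By induction,

$$
q^{(k+1)}\ge\Phi^{(k)}D\big(q^{(k)}+\tfrac L8\mathbf 1\big)\ge0 .
$$

Let $n=\lfloor\min\{\tau/(2\eta),\kappa/4\}\rfloor$, and suppose that $n\ge64$. For $k\ge n$, iteration gives $q_r^{(k)}\ge LU/8$, where

$$
U=\sum_{j=1}^n\big(\Phi^{(k-1)}D\cdots\Phi^{(k-j)}D\,\mathbf 1\big)_r\in[0,n].
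$$

By A1, the $j$th term has expectation $((P^\eta D)^j\mathbf 1)_r\ge\Pr_r(\sigma_A>n\eta)\ge1/2$. Hence $\Pr(U\ge n/4)\ge1/3$. On this event $y_r^{(k)}\ge Ln/32-L\ge Ln/64$. At least $\kappa/4$ indices satisfy $n\le k\le k_0$, and all iterates are nonnegative. So the expected error at $r$ is at least $\frac L{96}\min\{R,aLn/64\}-L\epsilon/8$.

Use the second instance if $n<64$ and the third otherwise, and let $\epsilon\to0$. The worst-case error is then at least $c\min\{RL,aL^2(n+1)\}$. Combining this with (10) gives $cRL\min\{1,\sqrt{(n+1)/\kappa}\}$, whatever the value of $a$. The claim follows because $n+1\ge\frac14\min\{1+\tau/\eta,\kappa\}$. □

### 4.2. Matching upper bounds

For a constant step $\alpha$, write $\Pi(z)=\Pi(z,\alpha)$ and

$$
F(z)=\max_{v\in\mathcal V}\big\{-z^\top(v-v^*)-(\psi(v)-\psi(v^*))/\alpha\big\}.
$$

Then $F\ge0$ and $F(0)\le R^2/\alpha$. Standard consequences of strong convexity [2] are that $\|\Pi(z')-\Pi(z)\|\le\alpha\|z'-z\|_*$ and

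$$
\frac{\|\Pi(z')-\Pi(z)\|^2}{2\alpha}\le F(z')-F(z)+(z'-z)^\top(\Pi(z)-v^*)\le\frac\alpha2\|z'-z\|_*^2. \tag{11}
$$

**Proposition 6.** *Assume A1 and A3. For all $\kappa,\eta\ge1$:*

*(a) if A2 holds, then $\mathrm{Err}\asymp\Psi(\tau)$;*

*(b) under any correlation between links, $\mathrm{Err}_2\asymp\Psi(\tau)$;*

*(c) under any correlation between links, $c\,\Psi(\tau)\le\mathrm{Err}\le C\,\Psi\big(\tau\log\log(8N)\big)$.*

**Proof.** Proposition 5 supplies the lower bounds. For the upper bounds, we start with the decomposition used in [1,3]. Let bars denote averages over nodes, and put $s^{(k)}=\Pi(\bar z^{(k)})$. Convexity and the Lipschitz bounds give

$$
h(v_r^{(k)})-h(v^*)\le\bar g^{(k)\top}(s^{(k)}-v^*)+L\|v_r^{(k)}-s^{(k)}\|+\frac{2L}N\sum_x\|v_x^{(k)}-s^{(k)}\| .
$$

Since $\bar z^{(k+1)}=\bar z^{(k)}+\bar g^{(k)}$, (11) bounds the sum of the first terms over $0\le k\le\kappa$ by $R^2/\alpha+(\kappa+1)\alpha L^2/2$. The term with $k=0$ is nonnegative. Suppose that $\mathbb E\|z_r^{(k)}-\bar z^{(k)}\|_*\le LB$ for all $r$ and $k$. Optimizing $\alpha$ then gives

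$$
\mathbb E[h(\hat v_r)-h(v^*)]\le\frac{R^2}{\alpha\kappa}+\alpha L^2(1+3B)=2RL\sqrt{\frac{1+3B}\kappa}. \tag{12}
$$

Letting $\alpha\to0$ instead gives the bound $\sqrt2RL$. It remains to estimate $B$ from

$$
z_r^{(k)}-\bar z^{(k)}=\sum_{j=1}^k\sum_x\Big[\big(\Phi^{(k-1)}\cdots\Phi^{(k-j)}\big)_{rx}-\frac1N\Big]g_x^{(k-j)}. \tag{13}
$$

By symmetry and A1, row $r$ of a product has the same law as column $r$. So we may take $B=\sum_{j\ge1}d(j\eta)$. The function $d$ is non-increasing and at most 2. It is also submultiplicative, because $\Phi\nu-u=\sum_x(\nu-u)_x(\Phi e_x-u)$. Therefore $B\le\eta^{-1}\sum_{t\ge1}d(t)\le3t_0/\eta$. Proposition 4 now proves (a) and (c).

For (b), consider a term of (13) whose product contains $t\ge2i\theta$ rounds, with $i\ge1$. Condition on its subgradients $g$, which are independent of that product. Split the product as $\Phi'\Phi''$, each factor containing at least $i\theta$ rounds. Let $m_x=\mathbb E\|(\Phi''g)_x-\bar g\|_2\le2L$. Lemma 1, applied coordinatewise, gives $\frac1N\sum_xm_x\le L\,10^{-i/2}$. The expected norm of the term is thus at most

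$$
\sum_x(\mathbb E\Phi')_{rx}m_x\le L\,10^{-i/2}+L\,10^{-i}.
$$

Every term is also at most $2L$. Hence we may take $B=2\eta^{-1}\sum_{t\ge1}10^{-\lfloor t/(2\theta)\rfloor/2}\le6\theta/\eta$, and (2) completes the proof. □

Under A3 we have $P^2\preceq\mathbb E[W^2]\preceq P$. Together with (2) and the usual spectral bounds on mixing times, this gives $c/(1-\mu)\le\tau\le C\log N/(1-\mu)$. Thus Proposition 6(a) needs no factor $\log\kappa$, and it identifies how much of the factor $\log N$ is necessary on each network.

### 4.3. Convergence without consensus

The factor $\log\log N$ comes from requiring the dual variables to agree. We now avoid this requirement by following one random path through the network. The comparison with a later point on that path is borrowed from ergodic mirror descent [17]. The additional difficulty here is that averaging can move the iterate far in one step. We charge this movement to the decrease it causes in $F$.

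**Proposition 7.** *Assume A1, $\theta<\infty$ and $\psi\le R^2$ on $\mathcal V$. Let $n=\lceil\theta/\eta\rceil$ and use the constant step $\alpha=R/(L\sqrt{18n\kappa})$. In every norm, and without A2 or A3,*

$$
\frac1N\sum_r\mathbb E[h(\hat v_r)-h(v^*)]\le30RL\sqrt{n/\kappa}. \tag{14}
$$

*If the running sums are also averaged in the same packets, according to $m^{(1)}=v^{(1)}$ and $m^{(k+1)}=\Phi^{(k)}m^{(k)}+v^{(k+1)}$, then every node satisfies $\mathbb E[h(m_r^{(\kappa)}/\kappa)-h(v^*)]\le34RL\sqrt{n/\kappa}$.*

**Proof.** Normalize $h_x(v^*)=0$ for all $x$. Every point of $\mathcal V$ is within $3R$ of $v^*$, so we may assume $n\le\kappa$. For the analysis, continue (3) beyond iteration $\kappa$.

Given all the matrices, let $X_0$ be uniform, and let $X_{k+1}=y$ with probability $\Phi^{(k)}_{yX_k}$. Each $X_k$ is then conditionally uniform. Let $Z_k,Y_k,V_k$ be the dual variable, subgradient and iterate of node $X_k$ at iteration $k$. For $S_l=Y_k+\dots+Y_{k+l-1}$, (3) says that

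$$
Z_{k+l}=\mathbb E\big[Z_k+S_l\mid X_{k+l},\ \text{all matrices}\big]. \tag{15}
$$

In particular, $J_k:=\mathbb E[F(Z_k+Y_k)-F(Z_{k+1})]\ge0$. The upper inequality in (11) and the convexity of $h_x$ give

$$
\sum_{k=0}^{\kappa+n-1}\big(J_k+\mathbb Eh_{X_k}(V_k)\big)\le\frac{R^2}\alpha+\frac{\kappa+n}2\alpha L^2. \tag{16}
$$

Fix $k$, and put

$$
\Delta_k=\sum_{j=k}^{k+n-1}J_j,\qquad a_k=\max_{0\le l\le n}\big(\mathbb E\|V_{k+l}-V_k\|^2\big)^{1/2},\qquad b=\alpha nL .
$$

For $l\le n$, (11) yields

$$
\begin{aligned}
\mathbb EF(Z_{k+l})&\ge\mathbb EF(Z_k)-\sum_{j=k}^{k+l-1}\mathbb E\,Y_j^\top(V_j-v^*)-\Delta_k,\\
F(Z_k+S_l)&\le F(Z_k)-S_l^\top(V_k-v^*)+\alpha n^2L^2/2 .
\end{aligned}
$$

Combining these with (15) and the lower inequality in (11), we get

$$
\mathbb E\|\Pi(Z_k+S_l)-V_{k+l}\|^2\le2\alpha\,\mathbb E[F(Z_k+S_l)-F(Z_{k+l})]\le2\alpha\Delta_k+2a_kb+b^2 .
$$

Since $\|\Pi(Z_k+S_l)-V_k\|\le b$, it follows that $a_k\le b+\sqrt{2\alpha\Delta_k+2a_kb+b^2}$. Hence $a_k\le4b+\sqrt{2\alpha\Delta_k}$, and

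$$
3La_k\le\tfrac{33}2\alpha nL^2+\Delta_k/n. \tag{17}
$$

Next, define the functions $\Gamma_x=\sum_{i\ge0}\sum_y\big(1/N-(P^{\eta ni})_{xy}\big)h_y$. As $\eta n\ge\theta$, each is $3L$-Lipschitz and vanishes at $v^*$. They satisfy

$$
h-h_x=\Gamma_x-\sum_y(P^{\eta n})_{xy}\Gamma_y .
$$

Given $X_k$ and the matrices preceding iteration $k$, the law of $X_{k+n}$ is row $X_k$ of $P^{\eta n}$. Let $A_k=\mathbb E\Gamma_{X_k}(V_k)$, so that $|A_k|\le9RL$. Then

$$
\mathbb Eh(V_k)=\mathbb Eh_{X_k}(V_k)+A_k-\mathbb E\Gamma_{X_{k+n}}(V_k)\le\mathbb Eh_{X_k}(V_k)+A_k-A_{k+n}+3La_k .
$$

We sum this over $1\le k\le\kappa$ and use (16) and (17). Each $J_j$ occurs in at most $n$ of the $\Delta_k$. The differences $A_k-A_{k+n}$ contribute at most $18nRL$. The $n$ cost terms of (16) outside the summation range are each at least $-3RL$. Therefore

$$
\sum_{k=1}^\kappa\mathbb Eh(V_k)\le\frac{R^2}\alpha+18\alpha L^2n\kappa+21nRL\le30RL\sqrt{n\kappa}.
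$$

Since $\mathbb Eh(V_k)=\frac1N\sum_x\mathbb Eh(v_x^{(k)})$, convexity gives (14).

Finally, convexity and A1 give

$$
\mathbb Eh(m_r^{(\kappa)}/\kappa)\le\frac1\kappa\sum_{k=1}^\kappa\sum_x(P^{\eta(\kappa-k)})_{rx}\,\mathbb Eh(v_x^{(k)}).
$$

As $0\le h\le3RL$ on $\mathcal V$, replacing each row by $u$ changes the right side by at most $\frac{3RL}{2\kappa}\sum_{i\ge0}\|P^{\eta i}e_r-u\|_1\le4RLn/\kappa$. □

Under A3, both errors in Proposition 7 are $O(\Psi(\tau))$, by (2) and the trivial bound $3RL$. The lower bound of Proposition 5 is not claimed for these two error measures.

### 4.4. Optimizing the number of averaging rounds

Assume the conditions of Proposition 6(a) or 6(b). For $\varepsilon$ below an absolute constant, the number of iterations needed to guarantee expected error $\varepsilon RL$ at every node is of order $(1+\tau/\eta)/\varepsilon^2$. Following [1], let a computation take one unit of time and a round take $\delta_I$ units. The required time is then of order

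$$
(1+\tau/\eta)(1+\eta\delta_I)/\varepsilon^2 .
$$

The numerator is at least $1+\tau\delta_I$. Since $\tau\ge1$, it is at most six times this value for $\eta=\lceil\min\{\tau,1/\delta_I\}\rceil$. The largest speed-up over $\eta=1$ is therefore of order

$$
\min\{\tau,\ 1+1/\delta_I\}.
$$

The number of rounds is of order $(\eta+\tau)/\varepsilon^2$. Repeated averaging can thus save time, but it cannot save more than a constant factor in communication energy. For a common loss probability $\rho$ and energy $\gamma_r(\rho)$ per round, the least energy needed at node $r$ is of order $\gamma_r(\rho)\,\tau(\overline W)/((1-\rho)\varepsilon^2)$.

## 5. Illustrative examples

*Example 1: a logarithm of $N$ is necessary.* Take expanders of fixed degree $\Delta$, with link weights $1/(2\Delta)$ and independent failures of probability $\rho$. The spectral gap gives $\tau(\overline W)=O(\log N)$. Conversely, most nodes lie at distance $\Omega(\log N)$ from any given node. Thus, for large $\kappa$,

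$$
\mathrm{Err}=\Theta\left(\frac{RL}{\sqrt\kappa}\sqrt{1+\frac{\log N}{\eta(1-\rho)}}\right),
$$

with constants depending only on the expander family. For fixed $\rho$, the parameter $\mu$ stays bounded away from one. So the factor $\sqrt N$ in (1) cannot be replaced by $o(\log N)$.

*Example 2: convergence with $\mu=1$.* Take the complete bipartite graph with equal sides and link weights $2/N$. Let all links fail together with probability $1/2$. The vector equal to $1$ on one side and $-1$ on the other is fixed by every $W^2$. Hence $\mu=1$, and bounds based on $1-\mu$ give no information. However, $\|P^te_x-u\|_1\le2^{1-t}$, so $\theta\le5$. When $\psi\le R^2$ on $\mathcal V$, both errors in Proposition 7 are $O(RL/\sqrt\kappa)$ in every norm.

*Example 3: independence over rounds cannot be dropped.* Ding and Peres [18, Theorem 1 and Lemmas 3–4] construct arbitrarily large connected graphs of degree at most 10, with conductances $k_{xy}\in\{1,2\}$. The lazy walk with these conductances mixes faster than the lazy simple random walk by a factor of at least $c\log N/\log\log N$.

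Let $\mathcal L_k$ and $\mathcal L_1$ be the weighted and unweighted Laplacians. The symmetric chains $I-\mathcal L_k/20$ and $I-\mathcal L_1/20$ have the same jump chains as the two walks. Their mean holding times and stationary probabilities differ from those of the walks by bounded factors. The Peres–Sousi theorem, applied with $a=1/4$ and $a=1/80$, therefore gives

$$
\frac{\tau(I-\mathcal L_1/20)}{\tau(I-\mathcal L_k/20)}\ge\frac{c\log N}{\log\log N}. \tag{18}
$$

Set $\eta=20$ and $\chi(w)=(1-(1-2w)^{20})/(40w)$. For $w_2=1/20$ we have $\chi(w_2)<1/2$, while $\chi(w)\to1$ as $w\to0$. Choose $w_1<w_2$ with $\chi(w_1)=2\chi(w_2)$. Give each link of conductance $i$ the weight $w_i$ and the success probability $\epsilon i/w_i$, independently of the other links. Then A2 and A3 hold, and $P=I-\epsilon\mathcal L_k$.

Now draw the link states once per iteration and hold them for its 20 rounds. The law of each single round, and hence $\mu$, is unchanged. On a fixed graph, two or more links work with probability $O(\epsilon^2)$, so

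$$
\mathbb E\Phi^{(k)}=\mathbb E[W^{20}]=I-20\epsilon\chi(w_1)\mathcal L_1+O(\epsilon^2).
$$

Expected hitting times solve linear systems whose matrices, divided by $\epsilon$, converge to invertible principal submatrices of a Laplacian. By (18), $\tau(\mathbb E\Phi^{(k)})\ge c\,\tau(P)\log N/\log\log N$ for small $\epsilon$.

The proof of Proposition 5 uses only that the $\Phi^{(k)}$ are i.i.d. stochastic matrices with mean $P^\eta$. It therefore applies with $\mathbb E\Phi^{(k)}$ in place of $P$ and 1 in place of $\eta$. Comparing with Proposition 6(a), bursts of just 20 rounds multiply the required number of iterations by at least $c\log N/\log\log N$. The failure probabilities in this example are link-dependent and close to one.

## 6. Conclusion

For link states that are i.i.d. over rounds and self-weights of at least $1/2$, a hitting time of the mean matrix determines the worst-node rate of multi-step dual averaging up to absolute constants. This holds in every norm for pairwise independent links, and in the Euclidean norm for arbitrarily correlated links. In these cases it also fixes the largest gain available from repeated averaging. For general norms with correlated links, a factor $\log\log N$ in the number of iterations remains between our worst-node bounds for the unmodified algorithm. We do not know whether that factor is necessary.

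## References

[1] A. Gautam et al., Journal of the Franklin Institute 354 (2017) 3654–3677.

[2] Y. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009) 221–259.

[3] J. Duchi, A. Agarwal, M. Wainwright, Dual averaging for distributed optimization: convergence analysis and network scaling, IEEE Trans. Autom. Control 57 (2012) 592–606.

[4] K. Tsianos, S. Lawlor, M. Rabbat, Communication/computation tradeoffs in consensus-based distributed optimization, arXiv:1209.1076.

[5] A. Olshevsky, Asymptotic network independence and step-size for a distributed subgradient method, arXiv:2003.06739.

[6] S. Colla, J. Hendrickx, Automatic performance estimation for decentralized optimization, arXiv:2203.05963.

[7] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, L. Massoulié, Optimal algorithms for non-smooth distributed optimization in networks, NeurIPS, 2018.

[8] D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov, Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks, arXiv:2405.18031.

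[9] D. Aldous, D. Lanoue, A lecture on the averaging process, Probab. Surv. 9 (2012) 90–102.

[10] M. Quattropani, F. Sau, Mixing of the averaging process and its discrete dual on finite-dimensional geometries, arXiv:2106.09552.

[11] P. Caputo, M. Quattropani, F. Sau, Cutoff for the averaging process on the hypercube and complete bipartite graphs, arXiv:2212.08870.

[12] R. Movassagh, M. Szegedy, G. Wang, Repeated averages on graphs, arXiv:2205.04535.

[13] D. Yao, L. Zhang, Repeated averaging on random $d$-regular graphs, arXiv:2609.25729.

[14] S. Chatterjee, P. Diaconis, A. Sly, L. Zhang, A phase transition for repeated averages, Ann. Probab. 50 (2022) 1–17.

[15] Y. Peres, P. Sousi, Mixing times are hitting times of large sets, J. Theoret. Probab. 28 (2015) 488–519; arXiv:1108.0133.

[16] R.I. Oliveira, Mixing and hitting times for finite Markov chains, arXiv:1108.1708.

[17] J. Duchi, A. Agarwal, M. Johansson, M. Jordan, Ergodic mirror descent, SIAM J. Optim. 22 (2012) 1549–1578.

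[18] J. Ding, Y. Peres, Sensitivity of mixing times, Electron. Commun. Probab. 18 (2013); arXiv:1304.0244.
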